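# Residual algorithm with bounded tolerances for positive definite generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual algorithm of Bello, La Cruz and Raydan drives the gradient of the generalized Rayleigh quotient to zero when its line search tolerances are summable. We prove that bounded tolerances suffice, and that the normalized iterates then converge to a single eigenvector. This holds for every starting vector, every fixed symmetric positive definite preconditioner and arbitrary multiplicities. It can fail for any sequence of tolerances tending to infinity. With bounded tolerances, the spectral steplength and sufficiently wide safeguards, the iterates converge R-linearly, and a relative residual $tol$ is reached in $O(\log(1/tol))$ matrix-vector products, uniformly over unit starting vectors. If the tolerances also decay slowly enough, backtracking eventually ceases, and we determine the worst-case convergence factor. The limiting eigenvalue need not be the smallest one.

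**Key words:** Generalized eigenvalues; Residual methods; Nonmonotone line search; Barzilai–Borwein steplength; R-linear convergence.

## 1 Introduction

We consider the problem

$$Ax=\mu Bx,\qquad x\neq0, \tag{1}$$

for Symmetric and Positive Definite (SPD) matrices $A$ and $B$ of order $n$. Bello, La Cruz and Raydan [4] adapted the DF-SANE method [10] to (1). Their algorithm, `saeig`, moves along the residual and allows the Rayleigh quotient $r$ to increase at iteration $k$ by at most a tolerance $\eta_k$. Their main result [4, Theorem 2.1] states that $\nabla r(x_k)\to0$ if $\sum\eta_k<\infty$. It gives neither convergence of the iterates nor a rate.

Several later results bear on these questions. For general smooth functions, Grapiglia and Sachs [7] allow nonsummable tolerances whose averages tend to zero, and bound the time needed to find one iterate with a small gradient. Their bound is $O(tol^{-2})$ in the summable case. Under the Kurdyka–Łojasiewicz property, convergence of the iterates is known for line searches of maximum or average type, with a linear rate when the exponent is $1/2$ [9, 12, 13]. Those searches have a nonincreasing reference value, which is not available with a constant tolerance. The spectral steplength of Barzilai and Borwein [3] converges R-linearly on strictly convex quadratics [6, 14]. Recently, Yang and Yuan [16] found its sharp factor, and extended it locally to stationary points with a positive definite Hessian. At an eigenvector, however, the Hessian of $r$ is singular and may be indefinite, and the residual is in general not a gradient field.

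In this work we strengthen the theorem of [4] in three ways.

- If $\{\eta_k\}$ is merely bounded, then $x_k/\|x_k\|$ converges to an eigenvector for every admissible choice of steps (Theorem 2.1).
- If, in addition, the spectral steplength is used with sufficiently wide safeguards, then $x_k$ converges R-linearly. The stopping test is met after $O(\log(1/tol))$ iterations, with a constant independent of the direction of $x_0$ (Theorem 3.1).
- If also the tolerances decay slowly enough, for instance if $\eta_k^{1/k}\to1$, then the factor of [16] holds for the positive part of the spectrum at the limit. This includes multiple and interior eigenvalues (Theorem 3.2).

Section 3.2 shows in what sense these results are sharp.

We borrow three ideas. For scale-invariant functions, the growth of $\|x_k\|$ is known to damp the effective step [2, 15]. Induction over spectral components is due to Raydan [14]. The endpoint inequality (23) is Lemma 3 of [16].

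## 2 Algorithm and Convergence Analysis

For $x\ne0$ put

$$r(x)=\frac{x^TAx}{x^TBx},\qquad F(x)=Ax-r(x)Bx,\qquad\text{so that}\quad \nabla r(x)=\frac{2F(x)}{x^TBx}.$$

The zeros of $F$ are the eigenvectors of (1). We write $\|\cdot\|$ for the Euclidean norm, and exclude the trivial case in which $A$ is a multiple of $B$. The method of [4], with an SPD preconditioner $M$, is the following.

**Algorithm 1.**

**Step 0.** Take $x_0\ne0$, $0<\alpha_{min}<\alpha_{max}\le\infty$, $0<\sigma_{min}<\sigma_{max}<1$, $\gamma>0$, and numbers $\eta_k\ge0$. Put $k=0$.

**Step 1.** Terminate if $F(x_k)=0$.

**Step 2.** Pick a finite $\alpha_k\in[\alpha_{min},\alpha_{max}]$. Put $d_k=-\alpha_kM^{-1}F(x_k)$ and $\lambda=1$.

**Step 3.** Multiply $\lambda$ by factors from $[\sigma_{min},\sigma_{max}]$, as long as necessary, until

$$r(x_k+\lambda d_k)\le r(x_k)+\eta_k-\gamma\lambda^2\|d_k\|^2. \tag{2}$$

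**Step 4.** Put $\lambda_k=\lambda$ and $x_{k+1}=x_k+\lambda_kd_k$. Increase $k$ by one and return to Step 1.

In [4], $\alpha_{max}$ is finite and $\{\eta_k\}$ is positive and summable. In this section we assume only that

$$0\le\eta_k\le\bar\eta<\infty\quad\text{for all }k. \tag{3}$$

A constant tolerance larger than the whole range of $r$ is allowed. In that case (2) accepts every step of sufficiently small length, whatever its effect on $r$.

**Remark 2.1.**

(i) Replace $x$, $A$, $B$ by $M^{1/2}x$, $M^{-1/2}AM^{-1/2}$, $M^{-1/2}BM^{-1/2}$. The direction becomes $-\alpha_kF(x_k)$. The last term of (2) becomes $\Gamma(\lambda d_k)$, where $\gamma_1\|s\|^2\le\Gamma(s)\le\gamma_2\|s\|^2$ for some $\gamma_1,\gamma_2>0$. Our theorems are invariant under this substitution, up to constants. We therefore work with $M=I$ and a penalty $\Gamma$ of this kind.

(ii) The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the matrices, the scalar parameters of Step 0, $\bar\eta$, and positive lower and upper bounds for $\|x_0\|$. In this section they do not depend on $\alpha_{max}$.

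We use the notation

$$r_k=r(x_k),\quad u_k=\frac{x_k}{\|x_k\|},\quad g_k=F(u_k),\quad f_k=\|g_k\|,\quad s_k=x_{k+1}-x_k,$$

$$t_k=\lambda_k\alpha_k,\qquad \tau_k=t_kf_k=\frac{\|s_k\|}{\|x_k\|},\qquad \omega_k=\sqrt{1+\tau_k^2}.$$

Since $x^TF(x)=0$, we have

$$\|x_{k+1}\|^2=\|x_k\|^2+\|s_k\|^2=\omega_k^2\|x_k\|^2,\qquad \omega_ku_{k+1}=u_k-t_kg_k,\qquad \|u_{k+1}-u_k\|\le\tau_k. \tag{4}$$

Let $L=\max_{x\neq0}\|A-r(x)B\|$. Call step $k$ *short* if $t_k\le1/L$, and *long* otherwise. If the algorithm terminates, we continue the sequence as a constant one, with $t_k=\min\{\alpha_{min},1/L\}$.

The first proposition collects the consequences of the line search.

**Proposition 2.1.** *Under (3), the following hold.*

*(i) Step 3 is finite, and $t_k\ge c/(1+\|x_k\|^2)$. This part needs only $\eta_k\geq 0$.*

*(ii) There is a constant $\Delta$ such that $\|s_k\|\le\Delta$ for all $k$.*

*(iii) A short step satisfies $r_{k+1}\le r_k-c_0t_kf_k^2$, where $c_0=1/(2\|B\|)$. A long step satisfies $f_k\le L\Delta/\|x_k\|$.*

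*(iv) $\sum t_k=\infty$ and $\sum\tau_k^3<\infty$.*

*Proof.* Expanding $(u_k-tg_k)^T(A-r_kB)(u_k-tg_k)$ gives

$$r(u_k-tg_k)-r_k=\frac{-2tf_k^2+t^2g_k^T(A-r_kB)g_k}{(u_k-tg_k)^TB(u_k-tg_k)}. \tag{5}$$

Let $0<t\le1/L$. Since $f_k\le L$, we have $\|u_k-tg_k\|^2\le2$, so (5) is at most $-c_0tf_k^2$. The trial value $t=\lambda\alpha_k$ is therefore accepted if also $\gamma_2t\|x_k\|^2\le c_0$. Hence

$$t_k\ge\min\Big\{\alpha_{min},\ \frac{\sigma_{min}}L,\ \frac{\sigma_{min}c_0}{\gamma_2\|x_k\|^2}\Big\}.$$

This proves (i) and the first half of (iii).

By (2), $\gamma_1\|s_k\|^2\le\max r-\min r+\bar\eta$. This gives (ii). The second half of (iii) follows from $f_k=\|s_k\|/(t_k\|x_k\|)$.

By (4), $\|x_k\|^2\le\|x_0\|^2+k\Delta^2$, so (i) yields $\sum t_k=\infty$. Finally, $\tau_k\le\Delta/\|x_k\|\le\Delta/\|x_0\|$, and therefore

$$\frac1{\|x_k\|}-\frac1{\|x_{k+1}\|}=\frac{1-\omega_k^{-1}}{\|x_k\|}\ge\frac{c\,\tau_k^2}{\|x_k\|}\ge\frac c\Delta\,\tau_k^3 .$$

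Summing over $k$ proves (iv). □

For an eigenvalue $\mu$ of (1), we write $H=A-\mu B$ and let $P$ be the orthogonal projector onto $\ker H$.

**Proposition 2.2.** *There is $\delta_0>0$ with the following property. Let $\|u\|=1$ and $f=\|F(u)\|\le\delta_0$. Let $\mu$ be the eigenvalue nearest to $r(u)$, and put $e=(I-P)u$. Then*

$$cf\le\|e\|\le Cf,\qquad |r(u)-\mu|\le Cf^2,\qquad F(u)=He+O(f^2).$$

*Proof.* By compactness, $u$ is arbitrarily close to a unit eigenvector when $f$ is small enough. The eigenvalue of that vector is then $\mu$, and $e$ is small. We have

$$r(u)-\mu=\frac{e^THe}{u^TBu},\qquad F(u)=He-(r(u)-\mu)Bu. \tag{6}$$

Thus $F(u)=He+O(\|e\|^2)$. The claims follow because $H$ is invertible on $(\ker H)^\perp$. □

Next we show that the relative residual tends to zero.

**Proposition 2.3.** *Under (3), $f_k\to0$, and $r_k$ converges to an eigenvalue of (1).*

*Proof.* By Proposition 2.1(iv), $\tau_k\to0$, so $r_{k+1}-r_k\to0$. There are finitely many eigenvalues, so by Proposition 2.2 it suffices to prove $f_k\to0$. If $\|x_k\|$ is bounded, then $t_k$ is bounded away from zero and $f_k=\tau_k/t_k\to0$. Otherwise $\|x_k\|\to\infty$, which we now assume.

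We first show that $r_k$ converges. If it does not, choose a number $\nu$ strictly between $\liminf r_k$ and $\limsup r_k$ that is not an eigenvalue. Infinitely many $k$ satisfy $r_k\le\nu<r_{k+1}$. These steps are long, so along them $f_k\to0$ and $r_k\to\nu$. A limit point of the corresponding $u_k$ is then an eigenvector with eigenvalue $\nu$, a contradiction.

Now fix $\epsilon>0$. For large $k$, a step with $f_k\ge\epsilon$ is short, so that

$$r_k-r_{k+1}\ge c_0\epsilon\tau_k\ge c_0\epsilon^2t_k.$$

Since $\sum t_k=\infty$, we have $f_k<\epsilon$ infinitely often. Given a large $k$, let $l\ge k$ be the first index with $f_l<\epsilon$. As $F$ is Lipschitz on the unit sphere,

$$f_k\le f_l+C\sum_{j=k}^{l-1}\tau_j\le\epsilon+\frac{C(r_k-r_l)}{c_0\epsilon}.$$

The last term tends to zero, so $\limsup f_k\le\epsilon$. □

It remains to exclude an endless drift along a multiple eigenspace. Let $\mu=\lim r_k$. Write $u_k=p_k+e_k^++e_k^-$, where the three terms lie in the null, positive and negative spectral subspaces of $H$.

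**Proposition 2.4.** *Under (3),*

$$\sum_k\tau_kf_k^2<\infty\qquad\text{and}\qquad\sum_kt_k\max\{\mu-r_k,0\}<\infty.$$

*Proof.* Consider $k$ so large that $\tau_k\le1$ and Proposition 2.2 applies with this $\mu$. By (4) and $\omega_k^{-1}=1+O(\tau_k^2)$,

$$e_{k+1}^\pm-e_k^\pm=-t_kHe_k^\pm+O(\tau_kf_k+\tau_k^3). \tag{7}$$

In particular, these increments are $O(\tau_k)$. Put $V_k=\|e_k^+\|^3-\|e_k^-\|^3$. We insert (7) in the expansion

$$\|v+w\|^3=\|v\|^3+3\|v\|\,v^Tw+O\big((\|v\|+\|w\|)\|w\|^2\big).$$

The terms $-t_kHe_k^\pm$ contribute at most $-ct_k(\|e_k^+\|^3+\|e_k^-\|^3)$ to $V_{k+1}-V_k$. By Proposition 2.2,

$$V_{k+1}-V_k\le-c\,\tau_kf_k^2+C(\tau_kf_k^3+\tau_k^2f_k+\tau_k^3).$$

For large $k$ we have $Cf_k\le c/4$. Also $C\tau_k^2f_k\le(c/4)\tau_kf_k^2+(C^2/c)\tau_k^3$. Hence

$$V_{k+1}-V_k\le-\tfrac c2\,\tau_kf_k^2+(C+C^2/c)\,\tau_k^3.$$

Since $V_k$ is bounded and $\sum\tau_k^3<\infty$, the first series converges.

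Next, (7) and $\|v+w\|^2\ge\|v\|^2+2v^Tw$ give

$$\|e_{k+1}^-\|^2-\|e_k^-\|^2\ge c\,t_k\|e_k^-\|^2-C(\tau_kf_k^2+\tau_k^3).$$

Thus $\sum t_k\|e_k^-\|^2<\infty$. By (6), $\mu-r_k\le C\|e_k^-\|^2$, so the second series converges. □

We can now prove the first main result.

**Theorem 2.1.** *Let $\{x_k\}$ be generated by Algorithm 1 with bounded tolerances. Then $x_k/\|x_k\|$ converges to an eigenvector of (1). In particular,*

$$\frac{\|F(x_k)\|}{\|x_k\|}\to0\qquad\text{and}\qquad\nabla r(x_k)\to0.$$

*If $\sum\eta_k<\infty$, then $x_k$ itself converges to an eigenvector.*

*Proof.* By Propositions 2.2 and 2.3, $e_k^\pm\to0$ and $\|p_k\|\to1$. Put $G=PBP$ and $\beta_k=t_k\max\{r_k-\mu,0\}$. By (4) and (6),

$$\omega_kp_{k+1}=p_k+t_k(r_k-\mu)PBu_k=(I+\beta_kG)p_k+w_k, \tag{8}$$

where, for large $k$,

$$\|w_k\|\le Ct_k\max\{\mu-r_k,0\}+C\tau_kf_k^2.$$

By Proposition 2.4, $\sum\|w_k\|<\infty$.

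Let $p^{(1)},\dots,p^{(m)}$ be the coordinates of $p\in\ker H$ in an orthonormal eigenbasis of $G$ on $\ker H$, ordered by nondecreasing eigenvalue. Define

$$\pi_j(p)=\|p\|^{-2}\sum_{i\ge j}\big(p^{(i)}\big)^2,\qquad 1\le j\le m.$$

The matrix $I+\beta_kG$ multiplies the coordinates by factors that are at least one and nondecreasing in $i$. It therefore does not decrease $\pi_j$. Moreover, $\pi_j$ is invariant under scaling and has a bounded gradient on $\|p\|\ge1/2$. So (8) gives

$$\pi_j(p_{k+1})\ge\pi_j(p_k)-C\|w_k\|$$

for large $k$. Each bounded sequence $\{\pi_j(p_k)\}$ thus converges, and so does each $\{|p_k^{(i)}|\}$.

It follows that $\{u_k\}$ has finitely many limit points. Since $u_{k+1}-u_k\to0$, it converges, and its limit is a unit vector in $\ker H$. The gradient tends to zero because $\|\nabla r(x_k)\|\le Cf_k/\|x_0\|$.

If $\sum\eta_k<\infty$, summing (2) gives $\sum\|s_k\|^2<\infty$. By (4), $\|x_k\|$ then has a finite positive limit. □

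## 3 Spectral Implementation and Examples

### 3.1 Rates for the spectral steplength

Let $y_k=F(x_{k+1})-F(x_k)$ and

$$q_k=\frac{s_k^Ty_k}{s_k^TMs_k}.$$

The *spectral rule* is

$$\alpha_{k+1}=1/q_k\quad\text{whenever}\quad 1/\alpha_{max}\le q_k\le1/\alpha_{min}. \tag{9}$$

In all other cases, and for $\alpha_0$, any value in $[\alpha_{min},\alpha_{max}]$ may be used. For $M=I$ this includes the implementation in [4]. For general $M$ it is the preconditioned steplength of [11], which is invariant under the substitution in Remark 2.1(i).

We require the safeguards to be wide enough for the problem:

$$\begin{gathered}\alpha_{max}<\infty,\text{ and for every eigenvalue }\mu\text{ of (1), the positive}\\ \text{eigenvalues of }M^{-1}(A-\mu B)\text{ lie in }(1/\alpha_{max},\,1/\alpha_{min}).\end{gathered} \tag{10}$$

Throughout this subsection we assume (3), (9) and (10).

Since $t_k\le\alpha_{max}$, formula (5) gives

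$$|r_{k+1}-r_k|\le Ct_kf_k^2. \tag{11}$$

The definition of $F$ gives

$$\frac{y_k}{\|x_k\|}=\omega_kg_{k+1}-g_k=-t_k(A-r_kB)g_k-(r_{k+1}-r_k)B(u_k-t_kg_k). \tag{12}$$

As $\omega_k-1=O(t_kf_k^2)$, it follows that $f_{k+1}\le(1+Ct_k)f_k$, and so

$$f_{k+1}^2-f_k^2\le Ct_kf_k^2. \tag{13}$$

Suppose that $f_k\le\delta_0$, and let $\mu$ be the eigenvalue nearest to $r_k$. Put $R(v)=v^THv/v^Tv$. Then (11), (12) and Proposition 2.2 yield

$$g_{k+1}=(I-t_kH)g_k+O(t_kf_k^2),\qquad Pg_k=O(f_k^2), \tag{14}$$

and, if $f_k\ne0$,

$$q_k=R(g_k)+O(f_k). \tag{15}$$

The next estimate controls an entire passage near an eigenspace, whether or not the iterates leave it afterwards. It requires no lower bound on $t_k$.

**Proposition 3.1.** *There are constants $\delta>0$ and $C$ such that, if $f_k\le\delta$ for $i\le k\le l$, then*

$$\sum_{k=i}^lt_kf_k\le C(f_i+f_l). \tag{16}$$

*Proof.* We take $\delta\le\delta_0$ small; the constants below do not depend on it. By (11) and Proposition 2.2, the nearest eigenvalue $\mu$ is the same for all $k\in[i,l]$.

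For each eigenvalue $h$ of $H$, let $z_k^h$ be the norm of the projection of $g_k$ onto the corresponding eigenspace. By (14),

$$z_{k+1}^h=|1-t_kh|\,z_k^h+O(\delta t_kf_k). \tag{17}$$

Put

$$S=\sum_{k=i}^{l-1}t_kf_k,\qquad S_h=\sum_{k=i}^{l-1}t_kz_k^h,\qquad E=f_i+f_l+\delta S.$$

We show that $S_h\le CE$ by induction over $h$ in increasing order. For $h<0$, summing (17) gives $|h|S_h\le f_l+C\delta S$. For $h=0$, (14) gives $S_0\le C\delta S$.

Let $h>0$ and put $Z_k=\sum_{h'<h}z_k^{h'}$. By the induction hypothesis, $\sum_{k=i}^{l-1}t_kZ_k\le CE$. Let $K$ be the set of $k\in[i,l-1]$ with $t_kh>3/2$. By (10), we can fix $\hat h$ with

$$\max\{2h/3,\ 1/\alpha_{max}\}<\hat h<h.$$

Let $k\in K$ with $k>i$. If $R(g_{k-1})\ge\hat h$, then for small $\delta$, (10) and (15) place $q_{k-1}$ between $\max\{2h/3,1/\alpha_{max}\}$ and $1/\alpha_{min}$. Rule (9) would then give $t_k\le\alpha_k\le3/(2h)$, which is false. Hence $R(g_{k-1})<\hat h$, that is,

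$$\sum_{h'}(h'-\hat h)\big(z_{k-1}^{h'}\big)^2<0.$$

This implies $z_{k-1}^h\le CZ_{k-1}$. Applying (17) to $h$, and then to the eigenvalues below $h$, we obtain

$$z_k^h\le CZ_{k-1}+C\delta t_{k-1}f_{k-1},\qquad Z_{k-1}\le Z_k+Ct_{k-1}Z_{k-1}+C\delta t_{k-1}f_{k-1}.$$

Since $t_k\le\alpha_{max}$, these inequalities give

$$t_kz_k^h\le C\,(t_kZ_k+t_{k-1}Z_{k-1}+\delta t_{k-1}f_{k-1}).$$

Together with $t_iz_i^h\le Cf_i$, this proves $\sum_{k\in K}t_kz_k^h\le CE$.

For $k\notin K$ we have $|1-t_kh|\le1-t_kh/3$. For $k\in K$ we have $|1-t_kh|\le1+t_kh$. Summing (17) therefore gives

$$\frac h3S_h\le f_i+\frac{4h}3\sum_{k\in K}t_kz_k^h+C\delta S\le CE,$$

which closes the induction.

Thus $S\le\sum_hS_h\le C(f_i+f_l)+C\delta S$. There are finitely many pairs $(\mu,h)$, so one $\delta$ meets all the requirements above and satisfies $C\delta\le1/2$. Adding $t_lf_l\le\alpha_{max}f_l$ gives (16). □

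From now on $\delta$ is fixed. The following proposition bounds the iterates without any summability of the tolerances.

**Proposition 3.2.** *We have $\|x_k\|\le C$ and $t_k\ge c$ for all $k$. At most $C$ indices satisfy $f_k>\delta$.*

*Proof.* Let $\epsilon\in(0,\delta/2]$, to be chosen below. If $\|x_k\|<L\Delta/\epsilon$ for all $k$, the first claim holds. Otherwise, let $k_0$ be the first index with $\|x_{k_0}\|\ge L\Delta/\epsilon$. Then

$$\|x_{k_0}\|\le\max\{\|x_0\|,\ \Delta+L\Delta/\epsilon\},$$

and every long step with $k\ge k_0$ has $f_k\le\epsilon$.

Fix $N\ge k_0$. Let $T=\sum_{k=k_0}^Nt_kf_k^2$, and let $T'$ be the part of this sum that comes from long steps. Consider the maximal intervals of indices in $[k_0,N]$ on which $f_k\le\delta$. Let $J$ be the number of them that contain a long step. We claim that

$$T\le C(1+T'),\qquad T'\le C\epsilon J,\qquad J\le1+CT, \tag{18}$$

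with $C$ independent of $\epsilon$ and $N$.

For the first inequality, Proposition 2.1(iii) and (11) give $r_{N+1}-r_{k_0}\le-c_0(T-T')+CT'$, and $r$ is bounded.

For the second, by (16) each of the $J$ intervals contributes at most $\epsilon\sum t_kf_k\le2C\delta\epsilon$ to $T'$.

For the third, take one of these intervals that does not contain $N$. The residual is at most $\delta/2$ at some index of the interval, and exceeds $\delta$ at the first index after it. By (13), the interval contributes at least $c\delta^2$ to $T$.

From (18), $T\le C+C\epsilon T$. Fixing $\epsilon$ small gives $T\le C$ for every $N$. By (4),

$$\|x_{N+1}\|^2\le\|x_{k_0}\|^2\exp(\alpha_{max}T)\le C.$$

Proposition 2.1(i) now gives $t_k\ge c$. Each index with $f_k>\delta$ multiplies the nondecreasing quantity $\|x_k\|^2$ by at least $1+c^2\delta^2$. The number of such indices is therefore at most $C$. □

The stopping test used in [4] is

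$$\|F(x_k)\|/\|x_k\|\le tol. \tag{19}$$

**Theorem 3.1.** *Assume (3), (9) and (10). There are constants $C$ and $\theta\in(0,1)$, depending only on $A$, $B$, $M$, the scalar parameters of Step 0, $\bar\eta$ and $\|x_0\|$, such that every run of Algorithm 1 has the following properties.*

*(i) $\sum_k\|\nabla r(x_k)\|\le C$ and $\sum_k\|x_{k+1}-x_k\|\le C$.*

*(ii) For every $tol\in(0,1)$, at most $C\log(2/tol)$ indices violate (19). Each iteration tests (2) at most $C$ times.*

*(iii) The sequence $\{x_k\}$ converges to an eigenvector $x_*$, and $\limsup\|x_k-x_*\|^{1/k}\le\theta$.*

*Proof.* Let $f_k\le\delta$ on $[i,l]$. Put $U_j=\sum_{k=i+j}^{l-j}f_k$, an empty sum being zero. By (16) and $t_k\ge c$, there is a constant $C_1\ge1$ such that

$$U_j\le C_1(f_{i+j}+f_{l-j})\le2C_1(U_j-U_{j+1})\qquad\text{if }i+j\le l-j.$$

Thus $U_0\le2C_1\delta$ and $U_{j+1}\le\theta U_j$, where $\theta=1-1/(2C_1)$. Consequently

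$$f_k\le C\theta^{\min\{k-i,\ l-k\}},\qquad i\le k\le l. \tag{20}$$

By Proposition 3.2, all but at most $C$ indices belong to one of at most $C$ maximal intervals on which $f_k\le\delta$. The last interval has the form $[i,\infty)$. Letting $l\to\infty$ in (20) gives $f_k\le C\theta^{k-i}$ on it.

On each interval, the sum of the $f_k$ is at most $C$, and at most $C\log(2/tol)$ of them exceed $tol$. At the remaining indices, $f_k\le L$. Since $\|\nabla r(x_k)\|$ and $\|s_k\|$ are at most $Cf_k$, we obtain (i), (iii) and the first claim of (ii).

Finally, if iteration $k$ backtracks $j$ times, then $c\le t_k\le\sigma_{max}^j\alpha_{max}$. This bounds $j$. □

Thus (19) is reached with at most $C\log(2/tol)$ products with $A$ and $B$ and solves with $M$.

We turn to the asymptotic factor. For an eigenvalue $\mu$ of (1), let $a$ and $b$ be the smallest and largest *positive* eigenvalues of $M^{-1}(A-\mu B)$, and set

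$$\rho_\mu=\frac{b-a}{b+a}.$$

If there are no positive eigenvalues, set $\rho_\mu=0$.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $\liminf\eta_k^{1/k}>\theta^2$, which holds in particular if $\eta_k^{1/k}\to1$. Then only finitely many iterations backtrack and, with $\mu=r(x_*)$,*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\rho_\mu,\qquad\limsup_{k\to\infty}|r(x_k)-\mu|^{1/k}\le\rho_\mu^2.$$

*Proof.* We may assume that the algorithm does not terminate. By (5) and the boundedness of $x_k$ and $\alpha_k$, the value $\lambda=1$ is accepted whenever

$$\eta_k\ge Cf_k^2. \tag{21}$$

Since $\limsup f_k^{1/k}\le\theta$, this holds for all large $k$.

Fix $\rho\in(\rho_\mu,1)$. Because $\|s_k\|\le Cf_k$ and eventually $|r_k-\mu|\le Cf_k^2$, it suffices to prove that $f_k/\rho^k$ is bounded. Suppose that it is not, and define

$$m_k=\max_{j\ge0}\ f_j\,\rho^{\max\{k-j,0\}}.$$

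The maximum exists because $f_j\to0$. We have $f_k\le m_k$ and $\rho m_k\le m_{k+1}\le m_k$. Hence $m_k\ge m_j\rho^{\max\{k-j,0\}}$ for all $j$, so any index $j$ that attains the maximum satisfies $f_j=m_j$. If only finitely many indices had this property, $m_k/\rho^k$ would be bounded. There are therefore indices $k_\nu\to\infty$ with $f_{k_\nu}=m_{k_\nu}$, and they satisfy

$$f_{k_\nu+j}\le f_{k_\nu}\max\{1,\rho^j\}\qquad\text{for all }j\ge-k_\nu.$$

After a diagonal extraction, for every $j\in\mathbb Z$ we have $g_{k_\nu+j}/f_{k_\nu}\to v_j$ and $t_{k_\nu+j}\to\bar t_j\in[\alpha_{min},\alpha_{max}]$. By (14),

$$v_{j+1}=(I-\bar t_jH)v_j,\qquad Pv_j=0,\qquad\|v_0\|=1,\qquad\|v_j\|\le\max\{1,\rho^j\}. \tag{22}$$

A nonzero component along a negative eigenvalue of $H$ would grow without bound as $j\to+\infty$. So every $v_j$ lies in the positive spectral subspace of $H$. If that subspace is trivial, this already contradicts $\|v_0\|=1$. Otherwise, note that $v_j\ne0$ for $j\le0$. Then (9), (10) and (15) give

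$$\bar t_{j+1}=1/R(v_j)\qquad\text{for }j\le0.$$

Let $a'\le b'$ be the smallest and largest eigenvalues of $H$ along which some $v_j$ with $j\le0$ has a nonzero component. Then $a\le a'\le b'\le b$, and $\bar t_j\in[1/b',1/a']$ for $j\le0$. Put $\vartheta=b'/(a'+b')$. For $t\in[1/b',1/a']$, the weighted arithmetic-geometric mean inequality gives

$$(1-ta')^{\vartheta}(tb'-1)^{1-\vartheta}\le\vartheta(1-ta')+(1-\vartheta)(tb'-1)=\frac{b'-a'}{b'+a'}\le\rho_\mu. \tag{23}$$

Let $P_{a'}$ and $P_{b'}$ be the spectral projectors for $a'$ and $b'$, and put

$$W_j=\|P_{a'}v_j\|^\vartheta\,\|P_{b'}v_j\|^{1-\vartheta}.$$

A component that is nonzero at some index is nonzero at all earlier ones. Hence $W_{j_0}>0$ for some $j_0\le0$. But (22) and (23) give, for $j<j_0$,

$$W_{j_0}\le\rho_\mu^{\,j_0-j}\,W_j\le\rho^{j_0}\,(\rho_\mu/\rho)^{j_0-j}.$$

The right side tends to zero as $j\to-\infty$, a contradiction. □

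**Remark 3.1.** Under (9) and (10), Theorem 3.1 covers the geometric tolerances used in [4]. Since $\theta$ depends on the tolerances only through $\bar\eta$, Theorem 3.2 covers geometric tolerances whose ratio is close enough to one. It also covers all positive constant or polynomially decaying tolerances.

### 3.2 Examples

We first show that the factor in Theorem 3.2 is attained for every problem in which it is positive. The construction perturbs the balanced two-component orbit known for quadratics; see [16, Proposition 1].

We use the stable manifold theorem in the following form [8, §5]. Let $\Psi$ be a smooth map, not necessarily invertible, with a fixed point $\zeta$. Let $E^s$ be the spectral subspace of $D\Psi(\zeta)$ for the eigenvalues of modulus less than one. Then there is a $C^1$ manifold through $\zeta$, tangent to $E^s$, whose points have orbits converging to $\zeta$.

**Proposition 3.3.** *Assume (10), $\eta_k>0$ for all $k$, and $\eta_k^{1/k}\to1$. Let $\mu$ be any eigenvalue of (1) with $\rho_\mu>0$. For some $x_0$ and $\alpha_0$, Algorithm 1 with rule (9) converges to an eigenvector $x_*$ for $\mu$, and $\lim\|x_k-x_*\|^{1/k}=\rho_\mu$.*

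*Proof.* Let $v_a$ and $v_b$ be unit eigenvectors of $H$ for $a$ and $b$. Write $x=p+\varepsilon z$, where $0\ne p\in\ker H$, $z\perp\ker H$ and $v_a^Tz=1$. Then $F(x)=\varepsilon Y$, where

$$Y=Y(p,\varepsilon,z)=Hz-\varepsilon\,\frac{z^THz}{x^TBx}\,Bx.$$

Put $\chi=1-t\,v_a^TY$. The step $x'=x-tF(x)$ and the next spectral coefficient $t'$ are given by

$$p'=p-t\varepsilon PY,\qquad\varepsilon'=\chi\varepsilon,\qquad z'=\frac{z-t(I-P)Y}{\chi},\qquad t'=\frac{t\,Y^TY}{Y^T(Y-\chi Y')},$$

where $Y'=Y(p',\varepsilon',z')$. Call this map $\Phi$. Fix a nonzero $p_*\in\ker H$, and consider the points

$$\zeta^\pm=\Big(p_*,\ 0,\ v_a\pm\frac ab\,v_b,\ \frac2{a+b}\Big).$$

At $\zeta^\pm$ we have $Y=a(v_a\pm v_b)$, $\chi=\rho_\mu$, $z'=v_a\mp(a/b)v_b$ and $Y^TY'=0$. So $\Phi$ is smooth near these two points and exchanges them.

Since $\varepsilon'=\chi\varepsilon$, the functional $d\varepsilon$ is a left eigenvector of $D\Phi^2(\zeta^+)$ with eigenvalue $\rho_\mu^2<1$. It therefore does not vanish identically on $E^s$. Hence the stable manifold of $\Phi^2$ at $\zeta^+$ contains points with $\varepsilon\ne0$ arbitrarily close to $\zeta^+$.

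Along the $\Phi$-orbit of such a point,

$$x_k\to p_*,\qquad t_k\to\frac2{a+b}\in(\alpha_{min},\alpha_{max}),\qquad\frac{\varepsilon_{k+1}}{\varepsilon_k}\to\rho_\mu.$$

The bounds $|\varepsilon_k|\le\|x_k-p_*\|\le C\sum_{j\ge k}|\varepsilon_j|$ give the stated rate. The residuals decay geometrically, so for large $N$ we have $\eta_k\ge Cf_{N+k}^2$ for all $k\ge0$. By (21), the orbit from index $N$ on is a run of Algorithm 1 without backtracking. □

In particular, the logarithmic order in Theorem 3.1(ii) cannot be lowered. The next proposition concerns the boundedness assumption in Theorem 2.1.

**Proposition 3.4.** *Fix the parameters of Step 0. Suppose that $\eta_k\to\infty$, or that $\{\eta_k\}$ is unbounded and $\alpha_{max}=\infty$. Then some problem with $n=2$ and $B=M=I$ has a run of Algorithm 1 with $\limsup f_k>0$.*

*Proof.* Choose $\alpha_{min}<\alpha'<\alpha''<\alpha_{max}$ and $h>0$ with $\alpha'h<2<\alpha''h$. Let $A=\operatorname{diag}(1,1+h)$ and $x_0=(1,1)^T$. The slope $w_k=|x_{k,2}/x_{k,1}|$ satisfies

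$$f_k=\frac{hw_k}{1+w_k^2},\qquad w_{k+1}=w_k\,\frac{|1+w_k^2-t_kh|}{1+w_k^2+t_khw_k^2}. \tag{24}$$

We alternate two phases.

In the first phase we backtrack by the factor $\sigma_{min}$ and choose $\alpha_k\in[\alpha_{min},\alpha']$, avoiding the countably many values that could give $w_{k+1}=0$. Then $w_k$ decreases, and (5) gives $r_k-r_{k+1}\ge ct_kf_k^2$. If this phase continued forever, we would have $\sum\tau_k^2<\infty$, and hence $\|x_k\|\le X$ for some $X$. Proposition 2.1(i) would then give $f_k\to0$, and so $w_k\to0$. We interrupt the phase at a sufficiently late index $k$, as follows.

Suppose that $\eta_k\to\infty$. There are $\bar w\in(0,1)$ and $\Lambda>1$ such that the step $t_j=\alpha''$ gives $\Lambda w_j\le w_{j+1}\le\alpha''hw_j$ whenever $w_j\le\bar w$. Starting from $w_k\le\bar w$, finitely many such steps bring the slope into $(\bar w,\alpha''h\bar w]$. Their values $\tau_j^2$ are dominated by a geometric series, so the norm grows by a factor at most $C$, independent of $w_k$. All these steps are accepted if $\inf_{j\ge k}\eta_j\ge h+\gamma C^2X^2$, which holds for large $k$.

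Suppose instead that $\alpha_{max}=\infty$ and $\{\eta_k\}$ is unbounded. Choose a large $k$ with $\eta_k\ge h+\gamma X^2$, and take $\alpha_k=1/f_k$. This step is accepted and turns $x_k$ through the angle $\pi/4$. Since $w_k$ is small, $f_{k+1}\ge h/4$.

In both cases the second phase ends with a relative residual above a fixed positive number. Repeating the two phases proves the claim. □

Thus, when $\alpha_{max}=\infty$, boundedness of the tolerances is necessary and sufficient for the normalized iterates to converge to an eigenvector in all problems and all runs. When $\alpha_{max}<\infty$, the same equivalence holds among monotone sequences $\{\eta_k\}$.

**Remark 3.2.** Theorem 3.1(ii) fails for arbitrary coefficients. In (24), take a constant positive tolerance, a unit $x_0$ with small slope $w$, and

$$\alpha_k=\frac{2(1+w^2)}{h(1-w^2)}.$$

Full steps leave $w_k$ and $r_k$ unchanged, and $\tau_k=O(w)$. Hence $\|s_k\|=O(w)$ for $k\le w^{-2}$, and all these steps are accepted. With $tol=f_0/2$, at least $c\,tol^{-2}$ iterations precede (19).

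The last example shows that, even with the spectral rule, the line search cannot be removed. It is an analogue of the four-cycle found for a convex function in [5].

**Proposition 3.5.** *Let $\Lambda>1$ and $\eta_k\ge(1+\gamma)\Lambda^k$. There are a problem with $n=2$ and $M=I$, safeguards satisfying (10), and a run with rule (9) in which no iteration backtracks and $x_k/\|x_k\|$ has period four.*

*Proof.* Let $B=\operatorname{diag}(1,\beta)$ and $A=B+\operatorname{diag}(0,1)$, with $\beta\ge1$. For $u=(\cos\phi,\sin\phi)^T$,

$$F(u)=\psi(\phi)\,(-\sin\phi,\cos\phi)^T,\qquad\psi(\phi)=\frac{\sin\phi\cos\phi}{\cos^2\phi+\beta\sin^2\phi}.$$

In terms of the angles $\phi_k$ of the iterates, the spectral iteration without backtracking reads

$$\tan(\phi_k-\phi_{k+1})=t_k\psi(\phi_k),\qquad t_{k+1}=\frac{\tan(\phi_k-\phi_{k+1})}{\psi(\phi_k)-\psi(\phi_{k+1})}. \tag{25}$$

Let $\kappa=(1+\sqrt5)/2$. For small $\epsilon>0$, define small angles $0<\phi_1<\phi_0$ by

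$$\tan(\phi_0-\phi_1)=\epsilon,\qquad\tan(\phi_0+\phi_1)=\kappa\epsilon.$$

At $\beta=1$, the ratio $\psi(\phi_0)/\psi(\phi_1)$ equals $(\kappa+1)/(\kappa-1)>\kappa$. As $\beta\to\infty$, it tends to $\tan\phi_1/\tan\phi_0<1$. Choose $\beta$ so that it equals $\kappa$.

Since $\psi$ is odd and $\kappa^2=\kappa+1$, equations (25) are solved by the angles $\phi_0,\phi_1,-\phi_0,-\phi_1,\dots$ with the alternating positive coefficients $\epsilon/\psi(\phi_0)$ and $\kappa\epsilon/\psi(\phi_1)$. Choose safeguards that contain these two numbers and satisfy (10).

With $\|x_0\|=1$ and $\epsilon$ small, (4) gives $\|s_k\|^2\le\kappa^2\epsilon^2(1+\kappa^2\epsilon^2)^k\le\Lambda^k$. The range of $r$ has length $1/\beta\le1$, so (2) accepts every full step. □

Two limitations remain. The constants in Theorem 3.1 depend on the problem, including its spectral gaps, and we have not estimated their size. Also, Proposition 3.3 shows that an interior eigenvalue can be the limit, and we do not prove that the starting vectors for which this happens form a null set. For a related iteration with restricted steps, conditions on $x_0$ that guarantee the smallest eigenvalue are given in [1].
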